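# Fractional Passivity: A Complete Framework for Combining Learning Dynamics in Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent and evolutionary dynamics are known to solve strongly monotone variational inequalities for two different reasons: equilibrium-independent passivity and δ-passivity. We determine all possible reasons. Take any family of controllable, Nash stationary learning rules, nonlinear and with finite-dimensional memory, and let agents use them at arbitrary rates. We prove that all precompact trajectories converge, in all strongly monotone problems, if and only if the rules are passive of one common *fractional order* $s\in[0,1]$. Otherwise, a finite network of agents has a periodic orbit. Mirror descent has order $0$, and the Brown–von Neumann–Nash dynamics has order $1$. Every intermediate order is also needed, so the maximal convergent families form a continuum. The same criterion decides which learners are stabilized by the proximal correction of target mirror descent on merely monotone problems.

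## I. Introduction

Monotone variational inequalities (VIs) describe equilibria of convex programs, contractive games, and traffic networks. Their variables often belong to different agents, each reacting to its own payoff with its own learning rule and at its own speed. A basic question is which rules can safely be used together.

Two sufficient conditions are well known. Mirror descent and several of its variants are equilibrium-independent passive (EIP) from payoff to strategy [2], [3], a property closely related to finite regret [4]. The Brown–von Neumann–Nash (BNN) and Smith dynamics are δ-passive, that is, passive from the derivative of the payoff to the derivative of the strategy [5]–[7]. The conditions differ, since the replicator dynamics is not δ-passive [7].

Chen, Kizilkale, and Arcak [1] sought a framework containing both kinds of dynamics. Their target mirror descent (TMD) replaces the payoff by a corrected signal that does not depend on the mirror map. Different mirror descents can therefore share it in a *geometric ensemble*. They also put BNN into the algebraic form of TMD, but do not derive its convergence from their theorem. This leaves open which other learners the corrected signal can drive, and what BNN and mirror descent have in common.

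An answer requires a converse theorem. Park, Shamma, and Martins [7, Prop. V.2] relate δ-passivity of a memoryless rule to the existence of a Lyapunov function of prescribed form. Abdelraouf, Gupta, and Shamma [8] show that passivity of the linear filter in a higher-order replicator dynamics is necessary for local stability in all contractive games. Closest in method, Kharitenko and Scherer [11] prove that the O'Shea–Zames–Falb multiplier test [9], [10] is exact for arbitrarily many copies of one linear discrete-time plant. We borrow their plan of applying duality and then extending a nonlinearity. The use of time shifts to obtain convexity goes back to [12]. To our knowledge, no necessary and sufficient condition has been published for general nonlinear rules with memory.

We make three contributions:

- We prove that a family of controllable rules avoids cycles in all strongly monotone problems exactly when its members share a fractional order of passivity. No homogeneity or other structure is assumed.
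- We show that no order can be omitted. In particular, there are globally convergent rules that are neither EIP nor δ-passive. For every $k\ge2$, there are $k$ rules that can cycle together although any $k-1$ of them converge.
- We extend the proximal version of TMD, and its ensembles, to all Nash stationary rules with a common order. Without a common order, the correction can fail.

Section II sets up the model. Section III proves the characterization and computes the orders of known algorithms. Section IV treats ensembles and constructs the new rules.

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathcal N_{\mathcal X}$ the normal cone, and $\operatorname{avg}$ the mean over a period. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\rho(\tau)=2-2\cos\tau$. The symbol $\Delta$ denotes the difference of the values at two arguments. The constant $C$ may change between lines.

## II. Preliminaries

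### A. Variational inequalities

For a closed convex $\mathcal X\subseteq\mathbb R^d$ and $F:\mathbb R^d\to\mathbb R^d$, let
$$\operatorname{SOL}(\mathcal X,F)=\{x\in\mathcal X:-F(x)\in\mathcal N_{\mathcal X}(x)\}.$$
The map $F$ is *monotone* if $\langle\Delta F,\Delta x\rangle\ge0$. It is *strongly monotone* if this quantity is at least $\mu|\Delta x|^2$, and *cocoercive* if it is at least $\mu|\Delta F|^2$, for some $\mu>0$. Cocoercive maps are Lipschitz. A Lipschitz strongly monotone map is cocoercive, and its VI has exactly one solution.

### B. Learning rules and networks

**Definition 1 (Rule).** A rule consists of a closed convex $\mathcal X\subseteq\mathbb R^n$, an open $\Xi\subseteq\mathbb R^k$, a locally Lipschitz $f:\Xi\times\mathbb R^n\to\mathbb R^k$, and a $C^1$ map $g:\Xi\to\mathcal X$. At rate $\lambda>0$, it responds to a payoff $p(t)$ by
$$\dot\xi=\lambda f(\xi,p),\qquad x=g(\xi).\tag{1}$$

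A solution is *confined* if it stays in a compact subset of $\Xi$ for all $t\ge0$. The rule is *Nash stationary* if $p\in\mathcal N_{\mathcal X}(x(t))$ along every solution with constant input $p$ that stays in such a subset for all $t\in\mathbb R$.

**Definition 2 (Network).** A network over a family $\mathcal R$ of rules consists of finitely many agents, each with a rule from $\mathcal R$ and a rate $\lambda_i>0$, coupled by
$$\dot\xi^i=\lambda_i f^i(\xi^i,-F^i(x)),\qquad x^i=g^i(\xi^i).\tag{2}$$
Here $x=(x^1,\dots,x^N)\in\mathcal X=\prod_i\mathcal X^i$. Rules may be repeated.

As usual in converse results on dissipativity, we need controllability. A *burst* is a $C^1$ input on a compact interval that vanishes near both ends. All families below consist of rules satisfying the following.

**Assumption 1.** There is a state $\xi_0$ with $f(\xi_0,0)=0$. For every compact $K\subset\Xi$, each state of $K$ can be steered to $\xi_0$, and from $\xi_0$, by bursts. Their durations and total variations are bounded uniformly on $K$, and the trajectories stay in one compact subset of $\Xi$.

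The assumption does not depend on the rate.

**Lemma 1.** *Assumption 1 holds in either of the following cases.*

*(a) $\Xi=\mathbb R^k$ and $f=A\xi+Bp+e(\xi)$, where $(A,B)$ is controllable, $e$ is bounded, and $e(0)=0$.*

*(b) $\Xi\subseteq\mathbb R^n$ is connected and $\langle f(\xi,p),p\rangle>0$ for all $\xi$ and all $p\neq0$.*

*Proof.* (a) The map $p\mapsto\int_0^1e^{A(1-t)}Bp\,dt$ is onto. Bursts are dense in $L^2$, so it has a linear right inverse $u\mapsto p_u$ with values in the bursts. The input $p_u$ steers $\xi$ to $e^A\xi+u+r(\xi,u)$, where $r$ is continuous and bounded. Brouwer's theorem gives a $u$ that reaches any prescribed endpoint, and $u$ is bounded when both endpoints are.

(b) Continuity gives $f(\xi,0)=0$. Fix $\xi_1$ and a smooth nonzero bump $\beta\ge0$ supported in $(0,1)$. Put $v(p)=\int_0^1f(\xi_1,\beta(t)p)\,dt$. Since $\langle v(p),p\rangle>0$ for $p\ne0$, the convex cone generated by these vectors lies in no half-space. It is therefore $\mathbb R^n$.

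Expressing each signed coordinate vector in this cone, we obtain finitely many $p_j$ and continuous $\theta_j(u)\ge0$ with $\theta_j(u)=O(|u|)$ and $\sum_j\theta_j(u)v(p_j)=u$. The successive pulses $\beta(t/\theta_j(u))p_j$ steer $\xi$ to
$$\xi+u+O\big(|u|^2+|u||\xi-\xi_1|\big).$$
The endpoint is continuous in $u$. By Brouwer's theorem, any two states near $\xi_1$ are joined by a burst, with uniform bounds. Connectedness and compactness finish the proof. ∎

### C. The fractional pairing

Let $u,v$ be Lipschitz signals with a common period and Fourier coefficients $\hat u(\omega),\hat v(\omega)$. For $s\in[0,1]$, set
$$\langle u,v\rangle_s=\sum_{\omega\neq0}|\omega|^{2s}\operatorname{Re}\big(\hat u(\omega)^*\hat v(\omega)\big),\qquad \|u\|_s^2=\langle u,u\rangle_s .$$
This pairs the derivatives of order $s$ of the centered signals. Define also
$$Q_{u,v}(\tau)=\operatorname{avg}_t\langle u(t+\tau)-u(t),v(t+\tau)-v(t)\rangle=\sum_\omega\rho(\omega\tau)\operatorname{Re}\big(\hat u(\omega)^*\hat v(\omega)\big).\tag{3}$$
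Termwise calculation gives, for constants $C_s>0$,
$$\langle u,v\rangle_s=\begin{cases}\frac12\operatorname{avg}Q_{u,v},&s=0,\\[2pt] C_s\int_0^\infty Q_{u,v}(\tau)\,\tau^{-1-2s}\,d\tau,&0<s<1,\\[2pt] \lim_{\tau\to0}Q_{u,v}(\tau)/\tau^2,&s=1.\end{cases}\tag{4}$$
Let $H_b$ be the filter with frequency response $i\omega/(i\omega+b)$, where $b>0$. Since $\operatorname{Re}H_b=|H_b|^2$,
$$\langle u,\dot u\rangle_s=0,\qquad\langle u,H_bu\rangle_s=\|H_bu\|_s^2\tag{5}$$
for periodic $u\in C^2$.

## III. Fractional Passivity: A Complete Framework

### A. Orders and the main theorem

A *loop* is the pair $(x,p)$ of a periodic solution of (1), at any rate, with a periodic $C^1$ input.

**Definition 3 (Order).** A rule is passive of order $s$ if $\langle x,p\rangle_s\ge0$ for all its loops. The set of orders shared by all rules of $\mathcal R$ is $\operatorname{ord}(\mathcal R)\subseteq[0,1]$.

This set is closed, because the pairing is continuous in $s$.

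**Theorem 1.** *For any family $\mathcal R$, statements (i) and (ii) are equivalent. If its rules are Nash stationary, both are equivalent to (iii).*

*(i) $\operatorname{ord}(\mathcal R)\ne\emptyset$.*

*(ii) No network over $\mathcal R$ with a $C^1$, Lipschitz, strongly monotone $F$ has a periodic solution with nonconstant $x$.*

*(iii) In every network over $\mathcal R$ with a cocoercive $F$, the output $x(t)$ approaches $\operatorname{SOL}(\mathcal X,F)$ along every confined solution.*

We call a family of Nash stationary rules *convergent* if these statements hold. Since (iii) clearly implies (ii), it remains to prove that a common order is sufficient and necessary.

### B. Convergence analysis

Sufficiency is a multiplier argument in the tradition of [9], [10]. We first close finite pieces of a trajectory at bounded cost.

**Lemma 2.** *Take a confined solution of (1) with a bounded Lipschitz input. For every sufficiently large $\ell_0$, there is a constant $C$ with the following property. For each $\ell>0$, some loop $(\tilde x,\tilde p)$ of period $\ell+\ell_0$ satisfies*
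$$|\tilde x|,\ |\dot{\tilde x}|,\ |\tilde p|\le C,\qquad\int_\ell^{\ell+\ell_0}|\dot{\tilde p}|\,dt\le C,\qquad\|(\tilde x-x,\tilde p-p)\|_{W^{1,1}(0,\ell)}\le1.$$

*Proof.* Mollify $p$ on $[0,\ell]$. This preserves its bounds and approximates it uniformly and in $W^{1,1}$. The resulting states converge uniformly, and the outputs converge in $C^1$. A fine enough mollification gives the last inequality and keeps the state in a compact set independent of $\ell$.

Extend the input past both ends by $C^1$ ramps to zero. They can be short enough, independently of $\ell$, that the state remains in a fixed compact set. Join the final state to the initial one through $\xi_0$ using Assumption 1. Wait at $\xi_0$ to make the added time exactly $\ell_0$. ∎

**Proposition 1.** *Let $s\in\operatorname{ord}(\mathcal R)$ and let $F$ be cocoercive. Along each confined solution of (2), the payoff $p=-F(x)$ satisfies*
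$$\int_0^\infty|p(t+\tau)-p(t)|^2\,dt\le C\tau^{2s}\qquad\text{for all }\tau>0.\tag{6}$$
*Consequently, (i) implies (ii), and it implies (iii) for Nash stationary rules.*

*Proof.* Apply Lemma 2 to all agents with a common $\ell_0$, and stack the loops. Put $P=\ell+\ell_0$. Let $y$ be the continuous $P$-periodic signal that equals $x$ on $[0,\ell]$ and is affine on $[\ell,P]$. Set
$$r=\tilde x-y,\qquad r'=\tilde p+F(y).$$
Uniformly in $\ell$, the signals $\tilde x$ and $F(y)$ are bounded and Lipschitz, while $r$ and $r'$ are bounded in $W^{1,1}(0,P)$. At lag $\tau$, the increments of the first two are thus at most $C\min(\tau,1)$ pointwise. Those of the last two satisfy the same bound in $L^1(0,P)$. Cocoercivity now gives
$$Q_{\tilde x,\tilde p}=Q_{\tilde x,r'}-Q_{r,F(y)}-Q_{y,F(y)}\le\frac CP\min(\tau^2,1)-\mu\,Q_{F(y),F(y)}.$$
Apply (4). Since $\langle\tilde x,\tilde p\rangle_s\ge0$, we obtain $P\|F(y)\|_s^2\le C$. The inequality $\rho(\theta)\le4|\theta|^{2s}$ and (3) yield
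$$\int_0^{\ell-\tau}|p(t+\tau)-p(t)|^2dt\le P\,Q_{F(y),F(y)}(\tau)\le C\tau^{2s}.$$
Letting $\ell\to\infty$ proves (6).

On a periodic solution, (6) forces $p$ to be constant. If $F$ is strongly monotone, then $x$ is constant too. This proves (ii).

In general, Barbalat's lemma gives $p(t+\tau)-p(t)\to0$ for every $\tau$. The $\omega$-limit set is compact and invariant, and $p$ is constant along each solution in it. Nash stationarity gives $-F(x)\in\mathcal N_{\mathcal X}(x)$ on that set, which proves (iii). ∎

**Remark 1.** For strongly monotone $F$, estimate (6) also holds for $x$. With Nash stationary rules, its endpoints give the two classical dissipation bounds: $\int|x-x^*|^2dt<\infty$ for $s=0$, and $\int|\dot x|^2dt<\infty$ for $s=1$.

### C. Necessity of a common order

Changing the rate rescales time and multiplies $\langle x,p\rangle_s$ by a positive number. It therefore suffices to consider the set $\mathcal L$ of all $2\pi$-periodic loops of rules in $\mathcal R$.

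For $\gamma=(x,p)\in\mathcal L$, put $c_k=2\operatorname{Re}(\hat x(k)^*\hat p(k))$. Then
$$\sum_{k\ge1}k^2|c_k|<\infty,\qquad Q_{x,p}(\tau)=\sum_{k\ge1}c_k\rho(k\tau),\qquad\langle x,p\rangle_s=\sum_{k\ge1}c_kk^{2s}.$$
In particular, $q_\gamma=Q_{x,p}/\rho$ extends continuously to $\mathbb T$.

**Lemma 3.** *If a convex combination of the functions $q_\gamma$ is strictly negative on $\mathbb T$, then (ii) fails.*

*Proof.* *Step 1: constructing the orbit.* Make the weights rational, repeat the loops accordingly, and stack them. This gives a pair $(x,p)$ with $q=Q_{x,p}/\rho<0$. Since $x$ and $p$ are $C^1$, the kernel
$$\frac{\langle x(t)-x(t'),\,p(t)-p(t')\rangle}{\rho(t-t')}$$
extends continuously to $\mathbb T^2$. Its average over the $K$ simultaneous shifts of $t,t'$ by multiples of $2\pi/K$ converges uniformly to $q(t-t')$ as $K\to\infty$.

Take $K$ large and stack the $K$ shifted copies of $(x,p)$ into $(X,Y)$. For some $c>0$,
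$$\langle X(t)-X(t'),\,Y(t)-Y(t')\rangle\le-c\,\rho(t-t')\qquad\text{for all }t,t'.\tag{7}$$
Since $Y$ is Lipschitz, $X$ is a bi-Lipschitz $C^1$ embedding of $\mathbb T$. Moreover, $\langle\dot X,\dot Y\rangle\le-c$. It suffices to find a map $F$ as in (ii) with $F(X(t))=-Y(t)$.

*Step 2: extending near the orbit.* With $a=\dot X$ and $b=-\dot Y$, put
$$J=\frac{\langle a,b\rangle I+ba^\top-ab^\top}{|a|^2}.$$
Then $Ja=b$, and the symmetric part of $J$ is uniformly positive definite. Also, $-\Delta Y-J\Delta X=o(|\Delta X|)$ uniformly. This is the hypothesis of Whitney's $C^1$ extension theorem [14]. The theorem gives a $C^1$ map $F_0$ with $F_0(X)=-Y$ and $DF_0(X)=J$.

The map $F_0$ is strongly monotone on a sufficiently small compact neighborhood $E$ of the curve. For pairs closer than a fixed small distance, this follows by integrating $DF_0$ along the segment. For the remaining pairs, it follows from (7) and compactness after shrinking $E$. Since $F_0$ is Lipschitz on $E$, some $\mu\in(0,\frac12)$ satisfies
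$$\langle\Delta F_0,\Delta y\rangle\ge\mu\big(|\Delta y|^2+|\Delta F_0|^2\big)\qquad\text{on }E.\tag{8}$$

*Step 3: extending globally.* We use Minty's transformation [13]. Inequality (8) says exactly that $y+F_0(y)\mapsto y-F_0(y)$ is Lipschitz with constant $\sqrt{(1-2\mu)/(1+2\mu)}<1$. By Kirszbraun's theorem [14], it extends to a map $G$ on the whole space with the same constant. Since $I+G$ is bijective, the formula
$$F_1\big(\tfrac12(v+Gv)\big)=\tfrac12(v-Gv)$$
defines an extension of $F_0|_E$ that satisfies (8) everywhere.

Let $F_2$ be a mollification of $F_1$. Let $0\le\chi\le1$ be a smooth cutoff supported in the interior of $E$ and equal to $1$ on the curve. Then $F=\chi F_1+(1-\chi)F_2$ is $C^1$, satisfies $F(X)=-Y$, and has derivative
$$DF=\chi DF_0+(1-\chi)DF_2+(F_1-F_2)\nabla\chi^\top.$$
The last term is uniformly small for a fine mollification. Hence $F$ is Lipschitz and strongly monotone. ∎

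Suppose now that (ii) holds. By Lemma 3, the convex hull of the $q_\gamma$ misses the open cone of strictly negative functions in $C(\mathbb T)$. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ with
$$\int_{\mathbb T}q_\gamma\,d\nu\ge0\qquad\text{for all }\gamma\in\mathcal L.\tag{9}$$
The next lemma reduces this measure to one number and completes the proof of Theorem 1.

**Lemma 4.** *Condition (9) implies $\operatorname{ord}(\mathcal R)\ne\emptyset$.*

*Proof.* *Case 1: $\int\rho^{-1}d\nu=\infty$.* This includes the case of an atom at $0$. Define
$$m(k)=\int\frac{\rho(k\tau)}{\rho(\tau)}\,d\nu=\big\|1+e^{i\tau}+\dots+e^{i(k-1)\tau}\big\|_{L^2(\nu)}^2.$$
Then $m(1)=1$, and the triangle inequality gives
$$\big|\sqrt{m(j+k)}-\sqrt{m(j)}\big|\le\sqrt{m(k)}\le k.\tag{10}$$
The sequence $\psi=m$ satisfies, for all $j,k\ge1$:

- [M1] $\psi(jk)\le k^2\psi(j)$.
- [M2] $\psi(j)\le2\psi(k)+2\psi(j+k)$.
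- [M3] $\sum_{l\ge1}c_l\,\psi(jl)\ge0$ for every $\gamma\in\mathcal L$.

Here [M1] follows from $\rho(k\theta)\le k^2\rho(\theta)$, and [M2] from (10). Condition [M3] is (9) for the faster loop $\gamma(jt)$.

Let $\mathcal M$ be the set of nonnegative sequences with $\psi(1)=1$ that satisfy [M1]–[M3] and

- [M4] $k\psi(k)$ is nondecreasing in $k$.

This set is convex and compact in the product topology. Closedness of [M3] follows from [M1] and $\sum k^2|c_k|<\infty$.

We claim that $\mathcal M\ne\emptyset$. Put $M(J)=\sum_{j\le J}m(j)$. The averages $J^{-1}\sum_{j\le J}\rho(j\tau)/\rho(\tau)$ tend to $2/\rho(\tau)$, with value $\infty$ at $0$. Fatou's lemma therefore gives $M(J)/J\to\infty$. The normalized sequences
$$\psi_J(k)=\frac1{M(J)}\sum_{j\le J}m(jk)$$
satisfy [M1]–[M3]. For each $l\le kJ$, compare $\sqrt{m(l)}$ with $\sqrt{m(k\lceil l/k\rceil)}$ using (10). The Euclidean triangle inequality gives, for fixed $k$,
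$$\left|\sqrt{k\psi_J(k)}-\sqrt{\frac{M(kJ)}{M(J)}}\right|\le k\sqrt{\frac{kJ}{M(J)}}\longrightarrow0.$$
Since $M$ is nondecreasing, every subsequential limit of $\psi_J$ satisfies [M4]. This proves the claim.

For $j\ge2$, define $(D_j\psi)(k)=\psi(jk)/\psi(j)$. By [M4], $\psi(j)\ge1/j$, so $D_j$ is continuous. It also maps $\mathcal M$ into itself. The Schauder–Tychonoff theorem gives a fixed point of $D_2$. Thus, for some $\theta>0$, the set
$$\mathcal M_2=\{\psi\in\mathcal M:\psi(2k)=\theta\psi(k)\text{ for all }k\}$$
is nonempty. It is compact, convex, and invariant under every $D_j$. Repeat the argument with $D_3$ on $\mathcal M_2$, and so on. A point $\psi$ in the intersection of these nested sets satisfies $\psi(jk)=\psi(j)\psi(k)$ for all $j,k$.

We finish as in the proof of Ostrowski's theorem on absolute values. The function $\phi(k)=k\psi(k)$ is positive, nondecreasing, and completely multiplicative. If $2^a\le k^b<2^{a+1}$, then $\phi(2)^a\le\phi(k)^b\le\phi(2)^{a+1}$. Letting $b\to\infty$ shows that $\phi$ is a power. Hence $\psi(k)=k^{2s}$ for some real $s$. Now [M1] gives $s\le1$, [M2] with $k\to\infty$ gives $s\ge0$, and [M3] gives $s\in\operatorname{ord}(\mathcal R)$.

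*Case 2: $\Lambda=\nu/\rho$ is a finite measure on $(0,2\pi)$.* We show that $0$ is an order. Fix $(x,p)\in\mathcal L$ and write $Q=Q_{x,p}$. For every large real $P$, Lemma 2 gives a $P$-periodic loop $(\tilde x,\tilde p)$. It is uniformly bounded and lies within $O(1)$ of $(x,p)$ in $L^1(0,P)$.

Split the average defining $Q_{\tilde x,\tilde p}(\theta P)$ at $t=(1-\theta)P$, where the shifted time wraps around. Uniformly in $\theta\in(0,1)$,
$$Q_{\tilde x,\tilde p}(\theta P)=(1-\theta)Q(\theta P)+\theta Q((1-\theta)P)+O(1/P).$$
Rescale this loop to period $2\pi$ and apply (9). With $\theta=\tau/2\pi$,
$$\int\big[(1-\theta)Q(\theta P)+\theta Q((1-\theta)P)\big]\,\Lambda(d\tau)\ge-C/P.$$
Average over $P\in[R,2R]$ and let $R\to\infty$. For each $\theta$, the averaged bracket tends to $\operatorname{avg}Q$. Since $\Lambda$ is finite and nonzero, dominated convergence gives $\operatorname{avg}Q\ge0$. By (4), $\langle x,p\rangle_0\ge0$. ∎

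### D. Orders of known algorithms

Rules on a simplex are written in coordinates of its affine hull, with payoffs taken modulo constants.

*1) No-regret and EIP rules.* On a loop, the regret against $\bar x=\operatorname{avg}x$ is $-t\langle x,p\rangle_0+O(1)$. Every no-regret rule therefore has order $0$. So does every rule that has, for each such $\bar x$, a storage function with $\dot W\le\langle p,x-\bar x\rangle$. This is the form of EIP used in [1].

*2) Mirror descent.* The rule $\dot z=p$, $x=\nabla h^*(z)$ is Nash stationary and is covered by Lemma 1(a).

**Proposition 2.** *If $h^*$ is smooth and not quadratic, the only order of mirror descent is $0$. Hence a family containing it satisfies (ii) exactly when all its rules have order $0$.*

*Proof.* On a loop, $\operatorname{avg}p=0$ and $\langle x,p\rangle=\frac d{dt}h^*(z)$. Thus $\langle x,p\rangle_0=0$.

Choose $z_0,v$ so that $\phi(u)=\langle\nabla h^*(z_0+uv),v\rangle$ has $\phi''(0)\neq0$. Take $z=z_0+\varepsilon(\cos t+\sin2t)v$. Taylor expansion gives
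$$\langle x,p\rangle_s=\tfrac14\phi''(0)(4^s-1)\varepsilon^3+O(\varepsilon^4).$$
For $s>0$, this is negative for small $\varepsilon$ of a suitable sign. The last claim follows from Theorem 1. ∎

Discounted mirror descent, $\dot z=p-z$, also has order $0$, because monotonicity of $\nabla h^*$ gives $Q_{x,z}\ge0$.

*3) δ-passive rules.* Integrating $\dot W\le\langle\dot p,\dot x\rangle$ over a period gives order $1$. This applies to BNN and Smith [6], [7]. On the interior of the simplex, both satisfy the hypothesis of Lemma 1(b).

*4) Linear rules.* Each Fourier mode of a loop is itself a loop, so a linear rule has every order or none. Linearization therefore cannot distinguish one order from another.

## IV. Ensembles

### A. Target-corrected ensembles

Let $F$ be continuous and merely monotone. The Euclidean proximal instance of TMD [1] uses the signal
$$p=\alpha\,(T(x)-x),\qquad T=(I+F+\mathcal N_{\mathcal X})^{-1},\qquad\alpha>0.\tag{11}$$
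It can replace $-F(x)$ in a network. It can also drive an *ensemble*, whose agents have the same strategy set and all receive (11) evaluated at $x^{\rm en}=\frac1N\sum_ix^i$.

**Corollary 1.** *Let the rules of $\mathcal R$ be Nash stationary.*

*(a) Suppose $\operatorname{ord}(\mathcal R)\neq\emptyset$. Along confined solutions under (11), the output of every network, and the state $x^{\rm en}$ of every ensemble, approach $\operatorname{SOL}(\mathcal X,F)$.*

*(b) Suppose $\operatorname{ord}(\mathcal R)=\emptyset$ and all outputs lie in the interiors of the strategy sets. Then some network driven by (11) has a periodic solution with nonconstant $x$, for some $\alpha$ and some strongly monotone $F$.*

*Proof.* (a) The resolvent $T$ is everywhere defined and firmly nonexpansive [15], so $G=\alpha(I-T)$ is cocoercive. If $x\in\operatorname{SOL}(\mathcal X,G)$, testing the VI at $T(x)\in\mathcal X$ gives $T(x)=x$. Thus $x\in\operatorname{SOL}(\mathcal X,F)$, and Theorem 1 applies.

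An ensemble is a network with the cocoercive map $(G(x^{\rm en}),\dots,G(x^{\rm en}))$. At a solution of its VI, every $x^i$ minimizes $\langle G(x^{\rm en}),\cdot\rangle$ over the common strategy set. Hence so does $x^{\rm en}$.

(b) Theorem 1 gives a periodic orbit for some $L$-Lipschitz, $\mu$-strongly monotone map $G$. For large $\alpha$, the map $T_0=I-G/\alpha$ is a bi-Lipschitz bijection and sends the orbit into $\mathcal X$. Put $F=T_0^{-1}-I$. Then $F(T_0x)=G(x)/\alpha$, and
$$\langle\Delta(F\circ T_0),\Delta T_0\rangle\ge(\mu/\alpha-L^2/\alpha^2)|\Delta x|^2.$$
So $F$ is strongly monotone for large $\alpha$. Along the orbit, $T=T_0$, and (11) equals $-G(x)$. ∎

### B. Every order is needed

The classical algorithms above are all covered by the orders $0$ and $1$. We now show that these two do not suffice, by constructing rules that lack only the orders in a short interval.

**Theorem 2.** *For every $\sigma\in[0,1]$ and $\varepsilon>0$, there is a real-analytic, Nash stationary rule with $\mathcal X=\mathbb R^3$ and $\Xi=\mathbb R^9$ that satisfies Assumption 1, does not have order $\sigma$, and has every order $s$ with $|s-\sigma|\ge\varepsilon$. In any network of such rules with a Lipschitz strongly monotone $F$, every solution is confined.*

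*Proof.* Let $\Omega$ be a large integer, and put $(b_0,b_1,b_2)=(1,\Omega^{-1},\Omega)$. For $j=0,1,2$, consider
$$\begin{aligned}\dot x_j&=p_j-(x_j-v_j)-(x_j-w_j),\\ \dot v_j&=b_j(x_j-v_j+d_j),\\ \dot w_j&=2b_j(x_j-w_j-d_j).\end{aligned}\tag{12}$$
Without $d_j$, this is Euclidean second-order mirror descent [3] with two filters. We set $d_1=d_2=0$ and
$$d_0=-\kappa\sin x_0\,\sin^2u_1\,\sin^2u_2,\qquad u_j=b_j^{\sigma}(x_j+v_j-2w_j),$$
where $\kappa>0$ is an absolute constant chosen below. The coupling acts only when the slow and the fast block are both active.

*Basic properties.* The linear part is controllable: $p_j$ assigns $\dot x_j$ freely, and the two filters of each block have distinct poles. Since $|d_0|\le\kappa$, Lemma 1(a) applies. Also,
$$\frac d{dt}\Big(x_j+\frac{v_j}{b_j}+\frac{w_j}{2b_j}\Big)=p_j.$$
A bounded solution with constant input must therefore have $p=0$, which gives Nash stationarity.

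*Confinement.* Let $x^*$ be the zero of $F$. For each block, dropping its index, put
$$W=\frac{(x-x^*)^2}2+\frac{(v-x^*)^2}{2b}+\frac{(w-x^*)^2}{4b}.$$
At unit rate,
$$\begin{aligned}\dot W&=(x-x^*)p-(x-v)^2-(x-w)^2+d(v-w)\\&\le(x-x^*)p-\tfrac12(x-v)^2-\tfrac12(x-w)^2+\kappa^2.\end{aligned}$$
Sum over all blocks and agents with weights $1/\lambda_i$. By strong monotonicity, the sum $V$ satisfies $\dot V\le-cV+C$ for some $c>0$. All solutions are thus bounded.

*The pairing.* Let $B$ have frequency response $i\omega/((i\omega+1)(i\omega+2))$. On a loop, $p_j=\dot x_j+H_{b_j}x_j+H_{2b_j}x_j$, with the extra term $Bd_0$ when $j=0$. By (5),
$$\langle x,p\rangle_s=\sum_{j=0}^2\big(\|H_{b_j}x_j\|_s^2+\|H_{2b_j}x_j\|_s^2\big)+\langle x_0,Bd_0\rangle_s.\tag{13}$$
The identity $2H_{2b}-H_b=H_{2b}H_b$ also gives $u_j=b_j^\sigma H_{2b_j}H_{b_j}x_j$ for $j=1,2$.

*Orders away from $\sigma$.* Write $A_j=\|H_{b_j}x_j\|_s$, and normalize $L^2$ norms by the period. Since $|H_{2b}(\omega)|\le(|\omega|/b)^s$ and $|d_0|\le\kappa|u_j|$,
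$$\|d_0\|_{L^2}\le\kappa\,b_j^{\sigma-s}A_j,\qquad j=1,2.$$
Choose $j=2$ if $s>\sigma$ and $j=1$ otherwise, so that $b_j^{\sigma-s}=\Omega^{-|s-\sigma|}$. The bound $|\omega|^s|B(\omega)|\le|H_1(\omega)|$ gives $|\langle x_0,Bd_0\rangle_s|\le A_0\|d_0\|_{L^2}$. Hence
$$\langle x,p\rangle_s\ge A_0^2+A_j^2-\kappa\,\Omega^{-|s-\sigma|}A_0A_j.$$
This is nonnegative for all $|s-\sigma|\ge\varepsilon$ once $\kappa\Omega^{-\varepsilon}\le2$.

*Failure at $\sigma$.* Take $x_j=b_j^{-\sigma}\cos(b_jt)$, with common period $2\pi\Omega$. Solve the stable filters periodically, first for $j=1,2$ and then for $j=0$. Read off $p$ from (12). This produces a loop.

At $s=\sigma$, each of the three summands in (13) equals $\frac12(\frac12+\frac15)=\frac7{20}$. Moreover, $u_j(t)=u(b_jt)$ for the fixed nonzero sinusoid $u=H_2H_1\cos$. Since $B(1)=(3+i)/10$, the last term of (13) is
$$-\kappa\operatorname{avg}\Big[\frac{3\cos t+\sin t}{10}\,\sin(\cos t)\,\sin^2\!\big(u(t/\Omega)\big)\,\sin^2\!\big(u(\Omega t)\big)\Big].$$
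For continuous $2\pi$-periodic functions, the mean of $\phi_0(t)\phi_1(t/\Omega)\phi_2(\Omega t)$ tends to the product of the three means as $\Omega\to\infty$. Indeed, equality holds for trigonometric polynomials once $\Omega$ is large, and uniform approximation gives the general case. The average above therefore tends to
$$a=\tfrac3{10}\operatorname{avg}[\cos t\,\sin(\cos t)]\,\big(\operatorname{avg}\sin^2u\big)^2>0.$$
With $\kappa=2/a$, we get $\langle x,p\rangle_\sigma\to\frac{21}{20}-2<0$. Every sufficiently large $\Omega$ thus meets both requirements. ∎

Let $\mathcal P_s$ be the family of all Nash stationary rules of order $s$ that satisfy Assumption 1.

**Corollary 2.**

*(a) The sets $\operatorname{ord}(\mathcal R)$ are exactly the closed subsets of $[0,1]$.*

*(b) The maximal convergent families are exactly the $\mathcal P_s$, $s\in[0,1]$, and these are all distinct.*

*(c) For every nonempty open interval $U\subset(0,1)$, some rule has a nonempty set of orders contained in $U$. It is not no-regret, EIP, or δ-passive. Nevertheless, every network of its copies solves every Lipschitz strongly monotone problem, from every initial state.*

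*(d) For every $k\ge2$, there are $k$ rules such that any $k-1$ of them converge globally as in (c), while some network using all $k$ has a nonconstant periodic orbit in a strongly monotone problem.*

*Proof.* (a) Order sets are closed. Given a closed set $Z$, choose for each $\sigma\notin Z$ a rule from Theorem 2 that has all orders in $Z$ but not $\sigma$. These rules, together with $\dot x=p$, have order set $Z$.

(b) By Theorem 1, each $\mathcal P_s$ is convergent and every convergent family lies in one of them. By Theorem 2, $\operatorname{ord}(\mathcal P_s)=\{s\}$. A convergent family containing $\mathcal P_s$ therefore has order $s$ and equals $\mathcal P_s$.

For (c) and (d), we use the *product* of finitely many rules, which runs them side by side with separate inputs. Products preserve Assumption 1 and Nash stationarity. The order set of a product is the intersection of those of its factors, since the pairing is additive and any factor can stay at rest.

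(c) Fix $s\in U$. For each $\sigma\in[0,1]\setminus U$, take a rule from Theorem 2 that has order $s$ but not $\sigma$. The orders missing from a rule form an open set, so finitely many of these sets cover $[0,1]\setminus U$. Take the product of the corresponding rules. It has neither order $0$ nor order $1$, which excludes the three properties by Section III-D. Its networks have only confined solutions, and these converge by Theorem 1.

(d) Fix distinct $s_1,\dots,s_k\in[0,1]$, and take $\varepsilon$ smaller than half their least spacing. Choose finitely many rules from Theorem 2 whose missing orders cover $[0,1]$. Each misses at most one $s_i$. Put a rule in group $i$ if it misses $s_i$, and in group $1$ if it misses none. Let $R_i$ be the product of group $i$. The $k$ products have no common order, but all those other than $R_i$ have order $s_i$. Theorems 1 and 2 give the claim. ∎

## V. Conclusions

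We characterized the families of controllable learning rules that can be combined, at arbitrary rates, in strongly monotone problems. Their members must share a fractional order of passivity. Mirror descent and BNN sit at the two ends of this scale, and every intermediate order defines a further maximal family. The same condition governs the proximal target correction on merely monotone problems.

The general convergence statement concerns confined solutions. Confinement is automatic for the rules of Theorem 2 in strongly monotone problems. Convergence to the boundary under a steep mirror map still requires a separate argument. The cycling networks may also be large, and the operators we construct are nonlinear in general. It remains open whether affine operators already force a common order, and whether rules of intermediate order offer practical advantages.
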